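# THE COMPLEXITY OF POSTERIOR SAMPLING IN Q-FUNCTION SPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free Bayesian exploration replaces a posterior over Markov decision processes (MDPs) by a posterior over optimal Q-functions, in which each candidate is penalized for its squared Bellman residual. We show that sampling this posterior is NP-hard for every discount factor and every regular prior, including uniform and Gaussian priors. This holds in tabular MDPs with two actions and constant mixing time, on data from a uniformly random trajectory, although the score has a single local minimum. Unless NP = RP, every efficient sampler is at Kullback–Leibler divergence $\Omega(S)$ from the posterior on some MDPs with $S$ states. Langevin dynamics can be exponentially slow, unconditionally. The obstruction is the Jacobian determinant of the Bellman equation. Among priors that weight a Q-function by an analytic function of the eigenvalues of its greedy policy's transition matrix, exactly one is tractable: the Jeffreys prior. Its posterior is exactly the law of randomized least-squares value iteration. Under this prior, the alternatives to a policy form a union of Gaussian half-spaces. This yields an identification algorithm for communicating linear MDPs that attains the Bellman-residual oracle rate, with a polynomial additive term and computation polynomial in the number of samples.

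## 1 Introduction

We study the cost of sampling a posterior over optimal action-value functions in a discounted MDP. Such a posterior gives each candidate $Q$ a weight that decays exponentially with its squared Bellman residual on the data. Its appeal is that it needs no posterior over transition laws. Our question is whether an agent can draw from it efficiently.

The question arises from TQS (Anonymous, 2026), which identifies an optimal policy by playing a leader against challengers drawn from this posterior. TQS is proposed as a lighter alternative to methods that sample whole MDPs, and it attains an instance-dependent rate $\Gamma^\star$ in linear MDPs. Its analysis assumes exact draws. Its authors note that Gaussian proposals are not exact, and that their sampling-based stopping rule needs about $1/\delta$ draws at confidence $1-\delta$. Their experiments use a surrogate.

We prove that, already in tabular problems, the Q-function posterior is the harder of the two to sample. A conjugate posterior over tabular models is sampled by Dirichlet and Gaussian draws. A single draw from the Q-function posterior can solve an NP-hard approximation problem.

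The cause appears after a change of variables. Every $Q$ is optimal for exactly one reward function $u$ under the fitted dynamics $\hat P$. With a flat prior on $Q$, the posterior density of $u$ is proportional to

$$\frac{\text{Gaussian density of }u}{\det(I-\gamma\hat P_{\pi(u)})},$$

where $\pi(u)$ is the optimal policy for $u$. The denominator is constant in layered finite-horizon problems. In discounted problems it favors policies with many cycles, and this preference can encode Max-Cut. A prior that cancels it leaves a Gaussian.

We make three contributions. First, we prove that every regular prior on Q-functions gives an NP-hard posterior, with an approximation barrier of the optimal order and an unconditional mixing lower bound (§4). Second, we prove a dichotomy for spectral priors. The only tractable one is the Jeffreys prior, for which randomized least-squares value iteration (RLSVI) is an exact sampler (§3, §4). Third, we obtain closed forms for the stopping statistic and for $\Gamma^\star$, and an efficient leader–challenger algorithm that attains this rate without a mixing assumption (§3.3, §4).

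### 1.1 Related work

**Posteriors over value functions.** Bayesian inference on action values goes back to Dearden et al. (1998). Dann et al. (2021) prove regret bounds for an episodic Bellman-residual posterior, without an efficient sampler. Ishfaq et al. (2024) run Langevin dynamics one stage at a time, with frozen targets. Ho et al. (2026) write a posterior over $Q^\star$ for shortest-path problems as a mixture of truncated Gaussians. We know of no earlier hardness result for sampling these posteriors in tabular MDPs.

**Randomization and changes of variables.** RLSVI was introduced as an approximation to posterior sampling (Osband et al., 2019), motivated by the exactness of data perturbation in Gaussian linear regression (Osband et al., 2018). The ingredients of Proposition 2 have precedents. Perturbing data and solving a nonlinear equation produces a Jacobian factor (Bardsley et al., 2014). Bajgar et al. (2024) use the Bellman change of variables and its determinant in Bayesian inverse reinforcement learning. The rewards that make a policy optimal form a polyhedron (Ng & Russell, 2000). Our sampler for a union of half-spaces follows Karp et al. (1989) and Owen et al. (2019).

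**Hardness of sampling.** Talwar (2019) constructs functions that are easy to optimize and hard to sample. Here the separation occurs for the Bellman score on ordinary trajectory data. Our reduction passes through unbalanced graph orientations, whose hardness was studied for an entropy objective by Cardinal et al. (2008).

**Policy identification.** Our algorithm keeps the architecture of TQS. Its exponential-weights analysis follows that paper, Li et al. (2024), and Kone & Jamieson (2026). The closed form for $\Gamma^\star$ is a transductive design value (Fiez et al., 2019), analogous to the episodic quantities of Wagenmaker & Jamieson (2022) and Al-Marjani et al. (2023).

## 2 Formal setting

The MDP has $S$ states, $A\ge2$ actions, kernel $P$, mean reward $r$, and discount $\gamma\in(0,1)$. A policy $\pi$ maps states to actions.

**Linear MDP.** The known matrix $\Phi\in\mathbb R^{SA\times d}$ has rows $\phi(s,a)^\top$ and is normalized so that $\Phi^\top\Phi=I$. We assume $r=\Phi w$ and $P=\Phi\mu$. The tabular case is $\Phi=I$. Write $Q_\theta=\Phi\theta$ and $V_\theta(s)=\max_aQ_\theta(s,a)$, and let $\pi_\theta$ be greedy for $Q_\theta$ with fixed tie-breaking. The matrix $\Phi_\pi$ has rows $\phi(s,\pi(s))^\top$. The set $\mathrm{Alt}(\pi)$ contains the $\theta\in\mathbb R^d$ for which $\pi$ is not greedy.

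**Bellman score.** Given $t$ transitions $(s_i,a_i,R_i,s_i')$, put $x_i=\phi(s_i,a_i)$ and $G=\sum_ix_ix_i^\top$. When $G$ is invertible, define

$$\hat w=G^{-1}\sum_ix_iR_i,\qquad \hat\mu=G^{-1}\sum_ix_i\mathbf 1_{s_i'}^\top,\qquad \hat P=\Phi\hat\mu,\qquad \hat P_\pi=\Phi_\pi\hat\mu .$$

The fit is *stable* if every row of $\gamma\hat P$ has $\ell_1$ norm at most $(1+\gamma)/2$. A tabular fit is always stable. For a positive definite weight $W$, the score is

$$L(\theta)=\tfrac12\|\hat U(\theta)-\hat w\|_W^2,\qquad \hat U(\theta)=\theta-\gamma\hat\mu V_\theta .$$

Unless stated otherwise, $W=\eta\sigma^{-2}G(G+\lambda I)^{-1}G$, with noise scale $\sigma>0$, ridge parameter $\lambda\ge0$, and inverse temperature $\eta\in(0,1]$. Then $L$ is exactly $\eta$ times the TQS score.

**Definition 1 (Bellman posterior).** *A family of nonnegative functions $g$ on $\mathbb R^d$ is* regular *if $g(0)>0$ and, for a constant $B$,*

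$$g\le e^{d^B}g(0)\ \text{everywhere},\qquad |\log(g(\theta)/g(0))|\le1\ \text{ for }\|\theta\|_\infty\le d^{-B}.$$

*A* spectral weight *is a function $f$ that is analytic and zero-free on the open unit disc, has real Taylor coefficients, and satisfies $f(0)=1$. For a stable fit, set*

$$\Pi_{f,g}(\mathrm d\theta)\propto e^{-L(\theta)}\,g(\theta)\,\det f(\gamma\hat P_{\pi_\theta})\,\mathrm d\theta .$$

The choice $f=1$ gives the model-free posterior with prior $g$. Regular priors include Lebesgue measure, the uniform law on the cube $\|\theta\|_\infty\le1/(1-\gamma)$, and Gaussians with polynomially bounded mean and precision.

We write $\Pi^{\mathrm J}$ for the posterior with $f(z)=1-z$ and $g=1$. Its prior is the Jacobian determinant of $\hat U$, which is the Jeffreys prior of the model $\hat w\sim\mathcal N(\hat U(\theta),W^{-1})$.

**Further notation.** We write $\|x\|_W^2=x^\top Wx$ and $\mathrm{tail}(z)=\mathbb P(\mathcal N(0,1)>z)$. The polytope of stationary state-action distributions of $P$ is $\Omega$, and $\Sigma(\omega)=\sum_{s,a}\omega(s,a)\phi(s,a)\phi(s,a)^\top$.

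## 3 Posterior sampling in reward coordinates

### 3.1 Policy regions and the Bellman Jacobian

For a policy $\pi$ and a pair $j=(s,a)$ with $a\ne\pi(s)$, define

$$\hat\psi_j=(I-\gamma\hat\mu\Phi_\pi)^{-\top}\big(\phi(s,a)-\phi(s,\pi(s))\big),\qquad \hat\Delta_j=-\langle\hat\psi_j,\hat w\rangle .$$

**Proposition 2 (Reward coordinates).** *Let $(\hat w,\hat\mu)$ be any stable fit and let $W\succ0$.*

*(a) The map $\hat U$ is a homeomorphism of $\mathbb R^d$. In particular, $L$ has exactly one local minimizer.*

*(b) If $b\sim\mathcal N(0,W^{-1})$, then $\hat U^{-1}(\hat w+b)$ has law $\Pi^{\mathrm J}$.*

*(c) The point $\hat U^{-1}(\hat w+b)$ lies in $\mathrm{Alt}(\pi)$ if and only if $\langle\hat\psi_j,b\rangle>\hat\Delta_j$ for some $j$.*

*(d) Suppose all $\hat\Delta_j>0$, and put $z=\min_j\hat\Delta_j/\|\hat\psi_j\|_{W^{-1}}$. Then*

$$\inf_{\mathrm{Alt}(\pi)}L=z^2/2,\qquad \mathrm{tail}(z)\le\Pi^{\mathrm J}(\mathrm{Alt}(\pi))\le SA\,\mathrm{tail}(z).$$

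*The law $\Pi^{\mathrm J}(\cdot\mid\mathrm{Alt}(\pi))$ can be sampled exactly with at most $SA$ expected draws of a Gaussian conditioned on one half-space.*

For $\lambda=0$, part (b) adds independent $\mathcal N(0,\sigma^2/\eta)$ noise to each stored reward and runs least-squares value iteration to its fixed point. This is unregularized RLSVI, with the noise held fixed across iterations.

### 3.2 From cycles to hidden optimism

Relative to $\Pi^{\mathrm J}$, the flat prior weights a policy by

$$\det(I-\gamma\hat P_\pi)^{-1}=\exp\sum_{j\ge1}\frac{\gamma^j}{j}\operatorname{tr}\hat P_\pi^{\,j}.\tag{1}$$

The idea of the reduction is as follows. Suppose many states each have an action that closes a cycle and occasionally leads to a state $e$. Raising $V(e)$ makes all these actions more likely to be greedy. Integrating those states out therefore leaves a factor close to $\exp(hV(e))$ with $h>0$. It has the form of the optimistic prior of Dann et al. (2021), although none was imposed.

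The value $V(e)$ is a maximum of linear functions of Gaussian rewards. For large $h$, the factor selects the policy whose return has the largest variance. Maximizing that variance is NP-hard.

### 3.3 Exact challengers and exploration control

Proposition 2(d) supplies the stopping statistic and the challengers, however rare the alternatives are. Algorithm 1 combines them with an explorer Reg, which maximizes the average of a given reward along the continuing trajectory. It uses $\sigma=1/(1-\gamma)$ and $\lambda=1$. The exponents are chosen to keep the proof short.

**Algorithm 1: identification with Jeffreys challengers.** For epochs $k=2,3,\dots$:

1. For each state-action pair, run Reg for $k^{15}$ steps on the indicator of that pair.
2. Fit $(\hat w,\hat\mu)$ on all $t$ transitions. Iterate $\theta\leftarrow\hat w+\gamma\hat\mu V_\theta$ for $t$ steps from $0$, and let $\hat\pi$ be greedy. Go to the next epoch unless $G$ is invertible, the fit is stable, and all $\hat\Delta_j$ for $\hat\pi$ are positive.
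3. Return $\hat\pi$ if, with $\eta=1$,
$$\inf_{\mathrm{Alt}(\hat\pi)}L>\log(1/\delta)+\tfrac d2\log(1+t).$$
4. Keeping the fit fixed, repeat the following $k^6$ times. Set $W=k^{-15}G$ for the current $G$, and draw $k^{40}$ challengers from $\Pi^{\mathrm J}(\cdot\mid\mathrm{Alt}(\hat\pi))$. Let $\varrho$ be the average of their squared residuals $(\phi^\top b)^2$. Run Reg for $k^{10}$ steps on $\varrho/\|\varrho\|_\infty$.

## 4 Theory

The main result shows that a posterior draw finds a nearly maximum cut.

**Theorem 3 (Posterior draws solve Max-Cut).** *Fix $\gamma,\sigma,\lambda$, a regular $g$, a spectral weight $f\ne1-z$, and $\varepsilon>0$. There are constants $c,C>0$ and two polynomial-time maps. The first sends a cubic graph on $n$ vertices to a tabular kernel with two actions, $S\le Cn$ states, and all transition probabilities at least $1/(2S)$. The second sends each policy $\pi$ to a cut, of size $\mathrm{cut}(\pi)$.*

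*Let $\eta t\ge S^C$. Let the mean rewards satisfy $|r|\le t^{-1/2}$, and let the reward noise be independent $\mathcal N(0,\varsigma^2)$ with $0\le\varsigma\le\sigma$. Collect $t$ transitions along one trajectory with uniformly random actions. With probability $1-o(1)$ as $n\to\infty$,*

$$\Pi_{f,g}\big(\mathrm{cut}(\pi_\theta)<\mathrm{maxcut}-\varepsilon n\big)\le e^{-cS}.$$

*On the same event, this bound holds for $\Pi_{f,g}(\cdot\mid\mathrm{Alt}(\pi))$ for every $\pi$.*

Every policy in these MDPs is irreducible and mixes at rate $1/2$. With $\varsigma=0$ and $r(s,a)=a/t$ for $a\in\{0,1\}$, rewards are bounded and the optimal policy is unique. The instances thus meet the assumptions of TQS, and its temperatures $\eta=t^{-\kappa}$, $\kappa<1$, are covered with $t$ polynomial in $S$.

To avoid questions of numerical precision, we ask a sampler only for the greedy policy $\pi_\theta$.

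**Corollary 4 (Dichotomy).** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider tabular data.*

*(a) Let $f\ne1-z$ and let $g$ be regular. No randomized polynomial-time algorithm achieves the following with probability at least $1/2$ over the data, on all instances of Theorem 3: its output law has total variation at most $1-1/\mathrm{poly}(S)$, or Kullback–Leibler divergence at most $cS/2$, relative to the posterior law of $\pi_\theta$. The same holds for the challenger law.*

*(b) The posterior $\Pi^{\mathrm J}$ is sampled by one Gaussian draw and one linear program, and*

$$\mathrm{KL}(\Pi^{\mathrm J}\,\|\,\Pi_{1,1})\le S\log\tfrac1{1-\gamma}.$$

*Hence $\Pi_{f,1}$ can be sampled in polynomial time if and only if $f(z)=1-z$.*

For fixed $\gamma$, RLSVI is therefore also an optimal efficient approximation of the flat-prior posterior, up to a constant factor in worst-case divergence.

The next result needs no complexity assumption. The Poincaré constant $\sup_\varphi\mathrm{Var}(\varphi)/\mathbb E\|\nabla\varphi\|^2$ of a law is the relaxation time of its Langevin diffusion.

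**Theorem 5 (Slow mixing).** *For every $\gamma$ there are instances of Theorem 3, with $t$ polynomial in $S$, on which $\Pi_{1,1}$ has Poincaré constant $e^{\Omega(S)}$ with probability $1-o(1)$. On any tabular data, the Poincaré constant of $\Pi^{\mathrm J}$ is at most $SA/((1-\gamma)^2\lambda_{\min}(W))$.*

The two laws share the same score, which has one local minimum. The bottleneck comes entirely from volume.

We now turn to identification. The TQS rate with parameter domain $\mathbb R^d$ is

$$\Gamma^\star=\sup_{\omega\in\Omega}\inf_{\theta\in\mathrm{Alt}(\pi^\star)}\frac1{2\sigma^2}\sum_{s,a}\omega(s,a)\big(r+\gamma PV_\theta-Q_\theta\big)(s,a)^2 .$$

Let $\psi_j,\Delta_j$ be the quantities of §3.1 for the true model and $\pi^\star$, so that $\Delta_j$ is the usual action gap. Proposition 2(c), applied to the true model, gives

$$\Gamma^\star=\max_{\omega\in\Omega}\min_j\frac{\Delta_j^2}{2\sigma^2\|\psi_j\|^2_{\Sigma(\omega)^{-1}}},\tag{2}$$

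where the norm is infinite if $\psi_j$ lies outside the range of $\Sigma(\omega)$. This is a concave maximization of polynomial size.

**Assumption A.1.** *The linear MDP is communicating with diameter $D$, and $|R_i|\le1$. Each state has a unique optimal action, and $\Delta_{\min}=\min_j\Delta_j$. From any state, for any reward $\varrho\in[0,1]^{SA}$ and any $N\ge2$, Reg collects at least*

$$N\max_{\omega\in\Omega}\langle\omega,\varrho\rangle-C_{\rm ex}\sqrt{N\log N}$$

*in $N$ steps, with probability at least $1-N^{-4}$.*

UCRL2 satisfies this with $C_{\rm ex}=O(DS\sqrt A)$ (Jaksch et al., 2010, Theorem 2).

**Theorem 6 (Correctness and expected sample complexity).** *Under Assumption A.1, Algorithm 1 returns $\pi^\star$ with probability at least $1-\delta$. For every $\varepsilon\in(0,1)$, its number of transitions satisfies*

$$\mathbb E[\tau_\delta]\le(1+\varepsilon)\frac{\log(1/\delta)}{\Gamma^\star}+\mathrm{poly}\Big(S,A,D,C_{\rm ex},\frac1{1-\gamma},\frac1{\Delta_{\min}},\frac1\varepsilon\Big).$$

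*Outside Reg, its first $t$ transitions require $\mathrm{poly}(t,S,A)$ expected operations, counting scalar Gaussian tail evaluations and truncated Gaussian draws as operations.*

Proposition 2 is proved in Appendix A, Theorems 3 and 5 and Corollary 4 in Appendix B, and Theorem 6 in Appendix C.

## 5 Discussion and Perspectives

A prior that is flat on Q-functions is far from flat on rewards once the dynamics contain cycles. The mismatch persists at arbitrarily small scales near policy ties. Perturbing the data and solving the Bellman equation corrects it exactly, without computing a determinant.

Our lower bounds are worst-case, and they concern the period in which many action gaps are unresolved. They do not contradict the asymptotic guarantees of TQS. Theorem 6 attains the Bellman-residual rate on $\mathbb R^d$, which need not be the Kullback–Leibler rate, and its costs are polynomial in $S$. We do not know whether the flat-prior posterior is hard on uniformly explored deterministic MDPs.

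## AI use statement

The results and the text of this paper were produced by an AI system.

## Reproducibility statement

The paper has no experiments. Sections 2 and 4 state the assumptions, and the appendices contain the proofs.

## A Reward coordinates

*Proof of Proposition 2.* (a) We have $\|V_\theta-V_{\theta'}\|_\infty\le\|\Phi(\theta-\theta')\|_\infty$. By stability, $\theta\mapsto u+\gamma\hat\mu V_\theta$ is a contraction for the norm $\|\Phi\theta\|_\infty$. Its fixed point is the unique solution of $\hat U(\theta)=u$, and it is Lipschitz in $u$. Thus $L$ is a strictly convex quadratic composed with a homeomorphism.

(b) Where $\pi$ is greedy, $\hat U(\theta)=J_\pi\theta$ with $J_\pi=I-\gamma\hat\mu\Phi_\pi$. Sylvester's identity gives $\det J_\pi=\det(I-\gamma\hat P_\pi)$. This is positive because $\gamma\hat P_\pi$ has spectral radius below one. Change variables on each of the finitely many sets $\{\pi_\theta=\pi\}$.

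(c) Put $u=\hat w+b$ and $\theta'=J_\pi^{-1}u$. The inequalities $\langle\hat\psi_j,u\rangle\le0$ say exactly that $\pi$ is greedy for $\theta'$. If they all hold, then $\hat U(\theta')=u$, so $\pi$ is greedy for $\hat U^{-1}(u)$. Conversely, if $\pi$ is greedy for $\hat U^{-1}(u)$, that point equals $\theta'$ and the inequalities hold.

(d) Let $z_j=\hat\Delta_j/\|\hat\psi_j\|_{W^{-1}}$. The $j$th half-space has Gaussian mass $\mathrm{tail}(z_j)$, and the infimum of $\frac12\|b\|_W^2$ over it is $z_j^2/2$. The displayed claims follow.

To sample, choose $j$ with probability proportional to $\mathrm{tail}(z_j)$ and draw $b$ conditioned on that half-space. The resulting density is proportional to the Gaussian density times the number $\#(b)$ of half-spaces containing $b$. Accept with probability $1/\#(b)\ge1/(SA)$. □

## B Hardness of sampling

We construct the MDP, analyze an ideal posterior built from its exact transitions and frequencies, and then transfer the result to trajectory data.

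### B.1 Orientations and cuts

Fix a cubic graph with $n$ vertices and $m=3n/2$ edges. Given an orientation with in-degrees $\deg_i$, call a vertex *low* if $\deg_i\le1$ and *high* otherwise. This defines a cut. Let $X$ count the vertices with $\deg_i\in\{1,2\}$, and let $X_{\min}$ be its minimum over orientations.

**Lemma 7.** *We have $\sum_i\deg_i^2=\frac92n-2X$. All but at most $X$ edges point from a low vertex to a high one. Moreover, $X_{\min}\le m-\mathrm{maxcut}$.*

*Proof.* The identity follows from $\sum_i(\deg_i-1)(\deg_i-2)=2(n-X)$ and $\sum_i\deg_i=m$.

An edge with a low head is the only incoming edge of a vertex of in-degree 1. An edge with a high tail is the only outgoing edge of a vertex of in-degree 2. There are at most $X$ such edges.

Finally, orient the edges of a maximum cut from its first side to its second, and the remaining edges arbitrarily. Each uncut edge spoils at most one vertex: its head if it lies in the first side, and its tail otherwise. Every other vertex has in-degree 0 or 3. □

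Call an orientation *bad* if $X>X_{\min}+\varepsilon n$. Every other orientation gives a cut of size at least $\mathrm{maxcut}-\varepsilon n$.

### B.2 The MDP

Put $\beta=\gamma/2$ and write $\log\frac{f(z)}{1-z}=\sum_{j\ge1}c_jz^j$. Since $f\ne1-z$, some $c_\ell$ is nonzero. Choose a rational $q\in(0,1/2]$ small enough that

$$\chi=\ell\sum_{j\ge1}c_{j\ell}(q\beta^\ell)^j\ne0 .$$

A rational $p\in(0,1/2]$ and an integer $K$ will be fixed later, with $\Lambda=Kp\ge1$. Until then, the constants $c,C$ depend only on $\gamma$ and $f$.

Define a two-action kernel $P^0$ as follows.

- Each vertex $i$ is a state, absorbing under both actions.
- Each edge $e$ is a state whose two actions lead to its two endpoints.
- Each edge has $K$ gadgets, each with its own states $y_1,\dots,y_\ell,o$. The state $o$ is absorbing. For $j\ge2$, both actions lead from $y_j$ to $y_{j+1}$, where $y_{\ell+1}=y_1$.
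- At $y_1$, the action *exit* leads to $o$. The action *loop* leads to $y_2$ with probability $q$, and to $o$ otherwise.
- Call *loop* favored if $\chi>0$, and *exit* favored otherwise. For the favored action, move probability $p$ from $o$ to $e$.

The vertex and edge states form the *core*. A policy orients each edge towards the endpoint it selects, and so defines a cut. The actual kernel is

$$P=\tfrac12P^0+\tfrac12\,\mathrm{Unif},\qquad S=n+m+mK(\ell+1).$$

Under uniformly random actions, write the stationary probability of $s$ as $\rho(s)/(2S)$. Then $\rho=\mathbf 1+\frac12\rho\bar P^0$, where $\bar P^0$ averages $P^0$ over actions. A gadget receives no mass from outside under $P^0$, so $1\le\rho\le2(\ell+1)$ on it. On edges and vertices,

$$\rho_E=1+\Lambda\rho(y_1)/4,\qquad \rho_V=2+\tfrac32\rho_E,$$

and both lie in $[c\Lambda,C\Lambda]$. Write $\|u\|_\rho^2=\sum_{s,a}\rho(s)u_{sa}^2$.

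### B.3 The ideal posterior

Let $Z_{sa}$ be independent standard Gaussians, let $\upsilon\in[0,1]$, and put $\xi_{sa}=\upsilon Z_{sa}/\sqrt{\rho(s)}$. With $U(Q)=Q-\gamma PV_Q$, define

$$L^0(Q)=\tfrac12\|U(Q)-\xi\|_\rho^2,\qquad \Pi^0(\mathrm dQ)\propto e^{-L^0(Q)}\det f(\gamma P_{\pi_Q})\,\mathrm dQ .$$

**Lemma 8.** *Under $\Pi^0$, the law of $u=U(Q)$ is $\mathcal N(\xi,\mathrm{diag}(\rho)^{-1})$ reweighted by $e^{|\chi|T(u)}$, where $T(u)$ counts the gadgets whose favored action is greedy. The greedy policy is the optimal policy for kernel $P^0$, discount $\beta$, and reward $u$.*

*Proof.* By Proposition 2(b), the weight is $\exp\sum_jc_j\operatorname{tr}(\gamma P_\pi)^j$. Modulo constant vectors, $P_\pi$ acts as $\frac12P^0_\pi$. Hence

$$\operatorname{tr}(\gamma P_\pi)^j=\operatorname{tr}(\beta P_\pi^0)^j+\gamma^j-\beta^j .$$

The only cycles of $P_\pi^0$ that depend on $\pi$ are the gadget cycles. Each gadget that plays *loop* adds $\ell(q\beta^\ell)^j$ to $\operatorname{tr}(\beta P^0_\pi)^{j\ell}$, and so multiplies the weight by $e^\chi$. This proves the first claim.

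Let $Q^0,V^0$ be optimal for $(P^0,\beta,u)$. Substitution shows that $Q^0+\beta\,\mathrm{mean}(V^0)/(1-\gamma)$ solves $U(Q)=u$. It has the same greedy actions as $Q^0$. □

**Lemma 9.** *There are $p,K$, depending only on $\gamma,f,\varepsilon$, such that $\Pi^0(\text{bad orientation})\le e^{-n}$ with probability $1-O(1/n)$ over $Z$.*

*Proof.* **Core values.** For $(P^0,\beta,u)$, the optimal core values are

$$v_i=\max_a\frac{u_{ia}}{1-\beta},\qquad v_e=\max_{i\in e}(u_{ei}+\beta v_i).$$

They depend only on the vector $\bar u$ of core rewards. Since degrees are bounded,

$$\sum_ev_e^2\le C\|\bar u\|_\rho^2/\Lambda.\tag{3}$$

For a core policy $\pi$, let $a_\pi$ equal $1$ at the chosen action of each edge, $\beta\deg_i/(1-\beta)$ at the chosen action of vertex $i$, and $0$ elsewhere. Then $\sum_ev_e=\max_\pi\langle a_\pi,\bar u\rangle$, and the greedy policy attains the maximum. By Lemma 7,

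$$\|a_\pi\|_{1/\rho}^2=\frac m{\rho_E}+\frac{\beta^2}{(1-\beta)^2\rho_V}\Big(\frac92n-2X(\pi)\Big).\tag{4}$$

**One gadget.** Fix a gadget attached to $e$, and let $u_*$ be the reward of its favored action, with Gaussian mean $\xi_*$. At every gadget state other than $y_1$, the optimal action is the one with the larger reward.

Compare the values at $y_1$ of the two remaining stationary choices. The favored value depends on $u_*$ and $v_e$ only through $u_*+\beta pv_e$, with coefficient $1$ or $1/(1-q\beta^\ell)$. The other value depends on neither. So, up to ties, the favored action is greedy exactly when

$$u_*+\beta pv_e>Y.$$

Here $Y$ is a function of the other gadget rewards, bounded in absolute value by $C$ times their largest absolute value. Integrating out the gadget therefore contributes the factor $\exp h(pv_e)$, where

$$h(x)=\log\big(1+(e^{|\chi|}-1)H(x)\big),\qquad H(x)=\mathbb E\Big[\mathrm{tail}\big(\sqrt{\rho(y_1)}\,(Y-\xi_*-\beta x)\big)\,\Big|\,\xi\Big].$$

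The expectation is under the unweighted Gaussian law. Differentiating gives $0\le h'\le C$ and $|h''|\le C$.

As functions of $Z$, the slopes $h'(0)$ of different gadgets are independent and identically distributed. Let $\bar h$ be their mean. We have $h'\ge(1-e^{-|\chi|})H'$, and $\mathbb E(Y-\xi_*)^2\le C$. Chebyshev's inequality then gives $c\le\bar h\le C$, uniformly in $p$, $K$, and $\upsilon$.

**All gadgets.** Let $\zeta_e$ be the sum of $h'(0)-\bar h$ over the gadgets of $e$. By Taylor's formula, up to an additive term independent of $\bar u$, the gadgets contribute to the log-density

$$\Lambda\bar h\sum_ev_e+p\sum_e\zeta_ev_e+O\Big(Kp^2\sum_ev_e^2\Big).$$

The Gaussian factor of the core contributes $-\frac12\|\bar u\|_\rho^2+\langle\bar u,\bar\xi\rangle_\rho$, where $\bar\xi$ is the core part of $\xi$.

The variables $\zeta_e^2/K$ are independent, with mean and variance at most $C$. Thus, with probability $1-O(1/n)$, both $\sum_e\zeta_e^2/K$ and $\|\bar\xi\|_\rho^2$ are at most $Cn$. On this event, use (3) together with

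$$|p\zeta_ev_e|\le\zeta_e^2/K+Kp^2v_e^2,\qquad |\langle\bar u,\bar\xi\rangle_\rho|\le p\|\bar u\|_\rho^2+\|\bar\xi\|_\rho^2/p .$$

The marginal density of $\bar u$ is then proportional to

$$\exp\Big(-\tfrac12\|\bar u\|_\rho^2+\Lambda\bar h\max_\pi\langle a_\pi,\bar u\rangle+\mathrm{err}(\bar u)\Big),\qquad |\mathrm{err}(\bar u)|\le\tfrac\iota2\|\bar u\|_\rho^2+\frac{Cn}p,$$

with $\iota=Cp$. We require $p$ small enough that $\iota\le1/2$.

**Comparing policies.** Let $\pi$ be a bad core policy, and let $\pi^\circ$ minimize $X$. Where $\pi$ is greedy, the maximum equals $\langle a_\pi,\bar u\rangle$. Bound the mass of that region by integrating over all $\bar u$. Bound the normalizer from below by replacing the maximum with $\langle a_{\pi^\circ},\bar u\rangle$. Both integrals are Gaussian in dimension $2(n+m)$, and they give

$$\log\Pi^0(\pi)\le\frac{\Lambda^2\bar h^2}2\left(\frac{\|a_\pi\|^2_{1/\rho}}{1-\iota}-\frac{\|a_{\pi^\circ}\|^2_{1/\rho}}{1+\iota}\right)+\frac{Cn}p .$$

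By (4), both squared norms are at most $Cn/\Lambda$, and the second exceeds the first by at least $c\varepsilon n/\Lambda$. Hence

$$\log\Pi^0(\pi)\le-\Lambda n(c\varepsilon-Cp)+Cn/p .$$

Choose $p$ so that $Cp\le c\varepsilon/2$. Then choose $K$ so that the right side is at most $-3n$. A union bound over the $2^{5n/2}$ core policies finishes the proof. □

From now on $p$ and $K$ are fixed, so $S=\Theta(n)$. Constants may depend on all the fixed parameters of Theorem 3, and $n$ is large.

### B.4 Trajectory data

Let $N_{sa}$ be the visit counts. The empirical mean rewards are

$$\hat w_{sa}=r_{sa}+\varsigma Z_{sa}/\sqrt{N_{sa}},$$

where the $Z_{sa}$ are standard Gaussians independent of each other and of the trajectory. Rescale by $Q=\alpha\theta$ with $\alpha^2=\eta t/(4S\sigma^2)$. This preserves greedy policies. Let $\Pi$ denote $\Pi_{f,g}$ in these units, and define $\Pi^0$ with the same $Z$ and with $\upsilon=\varsigma\sqrt\eta/\sigma$.

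**Lemma 10.** *Let $\eta t\ge S^C$ for a large enough $C$, and put $\mathcal R=\{L^0\le S^{3/2}\}$. With probability $1-o(1)$, we have $\Pi^0(\mathcal R^c)\le e^{-S}$ and, for every measurable set $\mathcal E$,*

$$\Pi(\mathcal E)\le e^{CS^{3/4}}\Pi^0(\mathcal E)+e^{-S},\qquad \Pi^0(\mathcal E)\le e^{CS^{3/4}}\Pi(\mathcal E)+e^{-S}.$$

*Proof.* The chain regenerates with probability $1/2$ at every step. So each count of a triple $(s,a,s')$ has mean within $C$ of its stationary value, and variance at most $Ct$. By Chebyshev's inequality, all these counts are within $t^{2/3}$ of their stationary values with probability $1-O(S^2t^{-1/3})$. Consequently, with probability $1-o(1)$:

- the rows of $\hat P-P$ have $\ell_1$ norm at most $S^{-2}$;
- the ratios $4SN_{sa}/(t\rho(s))$ and $W_{sa}/(\alpha^2\rho(s))$ are within $S^{-2}$ of one;
- $\|\xi\|_\rho^2\le4S$.

Work on this event. Since $\rho\ge1$, the contraction property gives

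$$\|Q\|_\infty\le\frac{\|U(Q)\|_\infty}{1-\gamma}\le C\big(\sqrt{L^0}+\sqrt S\big).\tag{5}$$

We also have $\|(\hat P-P)V_Q\|_\rho\le2S^{-3/2}\|Q\|_\infty$. Moreover $\|\alpha\hat w-\xi\|_\rho\le C$, because $\|\alpha r\|_\rho\le1/\sigma$. The triangle inequality yields

$$\big|\sqrt L-\sqrt{L^0}\big|\le C\big(1+\sqrt{L^0}/S\big).$$

Thus $|L-L^0|\le CS^{3/4}$ on $\mathcal R$, and $L\ge\frac34L^0$ outside it.

Next, $|\operatorname{tr}\hat P_\pi^{\,j}-\operatorname{tr}P_\pi^j|\le j/S$. The Taylor coefficients of $\log f$ are absolutely summable against $j\gamma^j$. Hence the two spectral factors agree up to a constant factor.

If $\|Q/\alpha\|_\infty>d^{-B}$, where $d=2S$, then (5) gives $L^0\ge8d^B+S^2$, provided $\alpha$ exceeds a large enough power of $S$. So $g/g(0)\in[e^{-1},e]$ on $\mathcal R$, and $g/g(0)\le e^{1+L^0/8}$ everywhere.

Normalize $g(0)=1$. On $\mathcal R$, the two unnormalized densities agree within a factor $e^{CS^{3/4}}$. Outside $\mathcal R$, both are at most $Ce^{-L^0/2}\det f(\gamma P_{\pi_Q})$. In reward coordinates, the weight of Lemma 8 varies by a factor at most $e^{CS}$. The mass outside $\mathcal R$, divided by the normalizer of $\Pi^0$, is therefore at most

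$$e^{CS}\,e^{-S^{3/2}/4}\,\frac{\int e^{-L^0/4}\,\mathrm du}{\int e^{-L^0}\,\mathrm du}=e^{CS}\,e^{-S^{3/2}/4}\,4^S\le e^{-S^{3/2}/5}.$$

So the normalizers also agree within $e^{CS^{3/4}}$, and the claims follow. □

*Proof of Theorem 3.* Lemmas 7, 9, and 10 give the first claim.

For the second, it suffices to show that $\Pi(\mathrm{Alt}(\pi))\ge e^{-CS^{3/4}}$ for every $\pi$. With probability $1-o(1)$, some gadget has $|\xi_{o0}|,|\xi_{o1}|\le1$. Swapping $u_{o0}$ and $u_{o1}$ swaps the greedy action at $o$ and preserves $T(u)$. For points of $\mathcal R$, it changes the Gaussian density by a factor at most $e^{CS^{3/4}}$. Hence each action at $o$ is strictly greedy with $\Pi^0$-probability at least $e^{-CS^{3/4}}$. Lemma 10 transfers this bound to $\Pi$. One of these two events is contained in $\mathrm{Alt}(\pi)$. □

### B.5 Computational and mixing lower bounds

*Proof of Corollary 4.* Berman & Karpinski (1999) show that, for some $\varepsilon>0$, the following is NP-hard: given a cubic graph and a threshold $b$, distinguish $\mathrm{maxcut}\ge b$ from $\mathrm{maxcut}<b-\varepsilon n$.

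Apply Theorem 3 with this $\varepsilon$, with $\varsigma=0$, and with $t$ polynomial in $S$. The data can be simulated in polynomial time. Let $\hat\Pi$ be the sampler's law, and let $\mathcal E$ be the set of policies whose cut is smaller than $\mathrm{maxcut}-\varepsilon n$.

The total variation guarantee gives $\hat\Pi(\mathcal E^c)\ge1/\mathrm{poly}(S)$. The divergence guarantee gives $\hat\Pi(\mathcal E^c)\ge1/2-o(1)$, because

$$\mathrm{KL}(\hat\Pi\|\Pi)\ge\hat\Pi(\mathcal E)\,cS-\log2.$$

Repeat the experiment polynomially many times, and accept if some cut has size at least $b-\varepsilon n$. This decides the gap problem with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. The same argument applies to the challenger law.

For (b), computing $\hat U^{-1}$ amounts to solving a tabular MDP. By (1) and $0\le\operatorname{tr}\hat P_\pi^{\,j}\le S$, the determinant lies in $[(1-\gamma)^S,1]$. Therefore $\mathrm d\Pi^{\mathrm J}/\mathrm d\Pi_{1,1}\le(1-\gamma)^{-S}$. □

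*Proof of Theorem 5.* Take cubic graphs whose nontrivial eigenvalues are bounded away from $\pm3$ (Hoory et al., 2006), and use their bipartite double covers. These are edge expanders with an automorphism exchanging the left and right sides. Set $r=0$ and $\varsigma=0$. Then $\xi=0$, and $\Pi^0$ is invariant under that automorphism.

Here $X_{\min}=0$. In an orientation that is not bad, all but $\varepsilon n$ edges point from low to high. The symmetric difference of the low side and the left side has the uncut edges as its boundary. By expansion, it or its complement has $O(\varepsilon n)$ vertices. Fix $\varepsilon$ so that at least $95\%$ of the edges then point in the same direction.

Let $\mathrm{clip}$ denote projection onto $[-1,1]$, and define

$$D_e=Q(e,\text{right})-Q(e,\text{left}),\qquad M=\frac1m\sum_e\mathrm{clip}(D_e/\kappa).$$

Under the unweighted Gaussian law, given the vertex rewards, the events $|D_e|\le\kappa$ are independent and have probability at most $C\kappa$. Under $\Pi^0$, the probability that more than $m/10$ of them occur is therefore at most $e^{CS}2^m(C\kappa)^{m/10}$. This is at most $e^{-S}$ for a small constant $\kappa$.

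Together with Lemma 9, this gives $\Pi^0(|M|<0.8)\le2e^{-n}$. By symmetry, the events $M\ge0.8$ and $M\le-0.8$ each have probability at least $1/3$.

Take $\varphi=\mathrm{clip}(2M)$. By Lemma 10, $\mathrm{Var}_\Pi(\varphi)\ge e^{-CS^{3/4}}$. The gradient of $\varphi$ in $\theta$ has norm at most $C\alpha$, and it vanishes outside a set of mass $e^{-cS}$. Since $\alpha$ is polynomial in $S$, the lower bound follows.

In the tabular case, $\hat U^{-1}$ is $\sqrt{SA}/(1-\gamma)$-Lipschitz in Euclidean norm. The upper bound follows from Proposition 2(b) and the Gaussian Poincaré inequality. □

## C Evidence growth and stopping

We prove Theorem 6. The computational claim follows from Proposition 2(d).

### C.1 Calibration

We use Theorem 1 of Abbasi-Yadkori et al. (2011). If $x_i$ is predictable and $Y_i$ is conditionally centered and $\sigma$-sub-Gaussian, then with probability at least $1-\delta$, for all $t$,

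$$\frac1{2\sigma^2}\Big\|\sum_{i\le t}x_iY_i\Big\|^2_{(G+I)^{-1}}\le\log\frac1\delta+\frac12\log\det(G+I).\tag{6}$$

As in TQS, take $Y_i=R_i+\gamma V^\star(s_i')-Q^\star(s_i,a_i)$. It is conditionally centered and lies in an interval of length $2\sigma$. The left side of (6) is then $L(\theta^\star)$ at $\eta=1$, where $Q^\star=Q_{\theta^\star}$. The right side is at most the threshold in step 3. If $\hat\pi\ne\pi^\star$, then $\theta^\star\in\mathrm{Alt}(\hat\pi)$, so the algorithm cannot stop on this event.

### C.2 One epoch

Run the algorithm without stopping. Let $\mathsf C$ denote a polynomial in $S,A,D,C_{\rm ex},1/(1-\gamma),1/\Delta_{\min}$, which may change from line to line. Consider an epoch $k\ge\mathsf C$. Define

$$F(G)=\inf\{b^\top Gb:\langle\psi_j,b\rangle>\Delta_j\text{ for some }j\},\qquad F^\star=2\sigma^2\Gamma^\star .$$

Define $\hat F$ in the same way from the epoch's fit, and let $\hat{\mathcal B}$ be its union of half-spaces. Both functions are monotone and positively homogeneous. Since $\Delta_j\le\|\psi_j\|\|w\|$, the numbers $\Delta_j$ and $\|\psi_j\|$ lie in $[1/\mathsf C,\mathsf C]$. Hence $F(G)\le\mathsf C\|G\|$.

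**Coverage.** Playing $a$ at $s$ and returning to $s$ as fast as possible gives that pair a stationary frequency of at least $1/(D+1)$. Averaging over pairs gives $\omega^0\in\Omega$ with $\Sigma(\omega^0)\succeq I/\mathsf C$. In particular, $\Gamma^\star\ge1/\mathsf C$. By the guarantee of Reg, except with probability $\mathsf Ck^{-60}$, from step 2 to the end of the epoch we have

$$k^{15}I/\mathsf C\preceq G\preceq\mathsf Ck^{17}I.\tag{7}$$

**Estimation.** Apply (6), at level $k^{-40}$, to the reward noise and to each centered next-state indicator. With (7), this gives $\|\hat w-w\|+\|\hat\mu-\mu\|\le\mathsf Ck^{-7}$. The fit is therefore stable. By contraction, the iterate of step 2 is within $\Delta_{\min}/4$ of $Q^\star$, so $\hat\pi=\pi^\star$.

The inverse $(I-\gamma\hat\mu\Phi_\pi)^{-1}=I+\gamma\hat\mu(I-\gamma\hat P_\pi)^{-1}\Phi_\pi$ has norm at most $\mathsf C$. Hence $\|\hat\psi_j-\psi_j\|+|\hat\Delta_j-\Delta_j|\le\mathsf Ck^{-7}$, and the epoch is not skipped. For every $G'\succ0$ with condition number at most $\mathsf Ck^2$, it follows that

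$$|\hat F(G')/F(G')-1|\le\mathsf Ck^{-6}.\tag{8}$$

**Potential.** Put $\eta_k=k^{-15}$ and $N=k^{10}$, and define

$$\Psi(G)=-\log\int_{\hat{\mathcal B}}e^{-\eta_kb^\top Gb/2}\,\mathrm db .$$

We have $ce^{-z^2/2}/(1+z)\le\mathrm{tail}(z)\le e^{-z^2/2}$ for $z\ge0$. Proposition 2(d) and (7) therefore give

$$|\Psi(G)-\eta_k\hat F(G)/2|\le\mathsf C\log k.\tag{9}$$

A challenger residual is $b=(\eta_kG)^{-1/2}\zeta$, where $\zeta$ is a standard Gaussian conditioned on an event of probability at least $e^{-\mathsf Ck^2}$. Thus $\mathbb Ee^{\|\zeta\|^2/4}\le2^{d/2}e^{\mathsf Ck^2}$, and (7) yields

$$\mathbb E\|b\|^4\le\mathsf Ck^4.\tag{10}$$

**One round of step 4.** Let $\mathsf B=\mathbb E\,bb^\top$, and let $\bar{\mathsf B}$ be the corresponding average over the $k^{40}$ draws. By (10) and Chebyshev's inequality, $\|\bar{\mathsf B}-\mathsf B\|_F\le1/k$ except with probability $\mathsf Ck^{-34}$. Then $\varrho=\phi^\top\bar{\mathsf B}\phi\le\mathsf Ck^2$.

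Let $\omega^\star$ attain (2), and put $\omega=(1-1/k)\omega^\star+\omega^0/k$. Every challenger lies in $\hat{\mathcal B}$, so (8) gives

$$\langle\Sigma(\omega),\mathsf B\rangle\ge\hat F(\Sigma(\omega))\ge F^\star-\mathsf C/k .$$

Let $E$ be the increment of $G$ during the round. Except with probability $k^{-40}$, the guarantee of Reg gives

$$\langle E,\mathsf B\rangle\ge N\langle\Sigma(\omega),\mathsf B\rangle-2N/k-\mathsf Ck^2\sqrt{N\log N}\ge N(F^\star-\mathsf C/k).$$

Hold $E$ fixed, and put $Y=\eta_kb^\top Eb/2$ for a fresh challenger $b$. Using (10), $\|E\|\le N$, and $\eta_kNk^4=1/k$,

$$\Psi(G+E)-\Psi(G)=-\log\mathbb Ee^{-Y}\ge\mathbb EY-\tfrac12\mathbb EY^2\ge\frac{\eta_kN}2\big(F^\star-\mathsf C/k\big).$$

Sum over the $k^6$ rounds, and apply (9) and then (8). Except with probability $\mathsf Ck^{-28}$, the epoch increases $F(G)$ by at least

$$k^{16}F^\star-\mathsf Ck^{15}\log k.\tag{11}$$

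### C.3 Expected duration

The time at the end of epoch $k$ is at most $t_k=\sum_{i\le k}(i^{16}+SAi^{15})$. For $k\ge\mathsf C$, the events above hold in all epochs $i\in[k^{0.9},k]$, except with probability $\mathsf Ck^{-24}$.

On this event, sum (11) over the completed epochs in that range. At the test of epoch $k$, we obtain $F(G)\ge t_kF^\star-\mathsf Ck^{16}\log k$. By (7), $G(G+I)^{-1}G\succeq(1-\mathsf Ck^{-15})G$. With (8), the statistic of step 3 is therefore at least

$$t_k\Gamma^\star-\mathsf Ck^{16}\log k .$$

Let $k_0$ be the least integer that exceeds a sufficiently large polynomial in $\mathsf C$ and $1/\varepsilon$ and satisfies $t_{k_0}\ge(1+\varepsilon/3)\log(1/\delta)/\Gamma^\star$. For every $k\ge k_0$, the displayed bound exceeds the threshold, since $t_k\ge k^{17}/17$ and $\Gamma^\star\ge1/\mathsf C$. Hence $\mathbb P(\tau_\delta>t_k)\le\mathsf Ck^{-24}$, and

$$\mathbb E[\tau_\delta]\le t_{k_0}+\sum_{k\ge k_0}(t_{k+1}-t_k)\,\mathsf Ck^{-24}\le t_{k_0}+\mathsf C .$$

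Finally, $t_{k_0}\le(1+\varepsilon/3)t_{k_0-1}$. By minimality of $k_0$, either $t_{k_0}$ is polynomial in $\mathsf C$ and $1/\varepsilon$, or $t_{k_0}\le(1+\varepsilon)\log(1/\delta)/\Gamma^\star$. This proves the bound, and with it almost-sure termination. □
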